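\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\def\R{{\mathbb{R}}}
\def\P{{\mathbb{P}}}
\def\E{{\mathbb{E}}}
\def\N{{\mathfrak{N}}}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title{On the Exact Tradeoff between Feedback and Nonfeedback Capacity under Arbitrary Additive Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much noiseless feedback can increase the information capacity of a real discrete-time additive channel whose noise is independent of the message but has arbitrary law and arbitrary memory. Under an average power constraint the problem is solved in closed form. Among all noises whose capacity without feedback is at most $c$ nats, the supremum of the feedback capacity is
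$$
c+\tfrac12\ln\Big(1+\sqrt{1-e^{-2c}}\Big),
$$
and the corresponding supremum is also found when the two capacities are evaluated at different powers. The upper bound holds at every block length, and it is approached by an explicit family of stationary, uncorrelated, $1$-dependent noises. As a consequence, the factor-of-two bound of Pinsker and Ebert holds for every noise once $e^{2c}$ reaches the golden ratio, and no smaller threshold will do. We then consider any convex cost function that grows to infinity, amplitude constraints included. The largest feedback gain over all noises with memory is shown to equal a single-letter quantity, namely the largest amount by which dependence between a scalar input and a scalar noise can raise the maximum entropy of their sum. For nonnegative inputs with a mean constraint this quantity lies between $0.69$ and $0.76$ bits, so the half-bit bound does not extend to general convex costs.
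\end{abstract}

\section{Introduction}
\label{intro}

\IEEEPARstart{A}{transmitter} that observes the past outputs of an additive channel also observes the past noise. When the noise has memory, the transmitter can use this knowledge to make its next input dependent on the next noise sample, and so obtain more entropy at the output for the same input cost. The resulting gain in capacity is zero for memoryless noise \cite{Sh}, and also for modulo-additive channels without input constraints \cite{Al}. For real channels with constrained inputs it can be positive, and it is natural to ask how large it can be.

The classical answers concern Gaussian noise and a power constraint. Writing $C$ and $C_{FB}$ for the capacities without and with feedback, Pinsker and Ebert \cite{Eb} proved that $C_{FB}\leq 2C$, and Cover and Pombra \cite{CP} that $C_{FB}\leq C+\frac12$ bit. Chen and Yanagi \cite{CY} extended both bounds to the case where the two capacities are taken at different powers, and Ihara showed that the factor of two cannot be lowered (see \cite{Ih2}). Kim computed the feedback capacity for first-order moving average noise \cite{K1} and gave a variational formula for stationary Gaussian noise \cite{K2}; see \cite{FS,SXH} for recent work on that formula. These results rest on covariance matrices and spectra. A non-Gaussian noise can be compared with the Gaussian noise of the same covariance, as in \cite{Ih1}, but the error is then a relative entropy, which can be arbitrarily large.

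Piera \cite{Pi} proposed an approach that makes no Gaussian assumption. Given a scalar noise $N$ and a convex cost, he maximizes $h(X+N)$ over admissible inputs $X$ that may depend on $N$, and compares the result with the maximum over independent inputs. The two maxima give upper bounds for $C_{FB}$ and $C$, and he offers their difference as an estimate of the feedback gain. As he points out, a difference of two upper bounds is not itself a bound. It thus remained open what the dependent maximum says about the true capacities, and what takes the place of the Gaussian inequalities for a general noise.

We answer both questions. Suppose first that the input has average power $P$ when feedback is used and $Q$ when it is not. For $\theta>0$ and $c\geq0$ set
\begin{equation}\label{Phi}
\Phi_\theta(c)\doteq\tfrac12\big[c+\arcosh(\cosh c+\theta\sinh c)\big].
\end{equation}
We prove that, for every additive noise,
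\begin{equation}\label{mainintro}
C_{FB}(P)\leq\Phi_{P/Q}\big(C(Q)\big),
\end{equation}
and that $\Phi_{P/Q}$ cannot be lowered at any point (Theorems \ref{thm1} and \ref{thm2}). For $P=Q$ the inequality reads
$$
\big(1-e^{-2C_{FB}}\big)^2\leq 1-e^{-2C}.
$$
The largest possible gain therefore behaves as $\sqrt{C/2}$ nats for small $C$, and increases to half a bit for large $C$. For a general convex cost growing to infinity, possibly combined with an amplitude constraint, we prove that the supremum of $C_{FB}-C$ over all noises with memory is equal to the supremum of Piera's estimate over scalar noises (Theorem \ref{thm3}). No result of \cite{Pi} is used in the proofs.

The closest earlier work on arbitrary noise is that of Zamir and Erez \cite{ZE}, refined at low signal-to-noise ratio in \cite{GKM}. They showed that, without feedback, a white Gaussian input comes within half a bit of capacity. Their bound is an instance of the entropic form of Ruzsa's triangle inequality \cite{KM}, which also covers dependent inputs and so gives $C_{FB}\leq C+\frac12$ bit for every noise in one line; see (\ref{ruzsa}) below. That argument makes no use of causality and says little when $C$ is small. It is also known from fading channels that side information at the transmitter can multiply a small capacity by a large factor \cite{GV}. What is new here is the exact curve (\ref{Phi}) and the exact single-letter formula for general costs.

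Our upper bounds have two ingredients. The first is the telescoping identity of Csisz\'ar and K\"orner \cite{CK}, applied to the outputs of the feedback scheme and of an i.i.d.\ reference input. It turns causality into a condition on a single channel use. The second is a new inequality for the entropy of a sum of two dependent random variables. We prove it along an interpolation path that was suggested by the rotation argument of Geng and Nair \cite{GN} and the monotone path method of Wang and Chen \cite{WC}. For the matching lower bound we randomize the coefficient of the moving average noise of \cite{K1} and use a scheme of Schalkwijk--Kailath type \cite{SK}. In the construction for general costs, the past noise plays the part of the helper in \cite{LWY}.

Section \ref{setting} fixes the setting. Section \ref{reduction} reduces bounds on feedback capacity to scalar entropy inequalities. Section \ref{upper} proves (\ref{mainintro}), and Section \ref{attain} shows that it is optimal. General cost and amplitude constraints are treated in Section \ref{general}, and examples are worked out in Section \ref{examples}. Section \ref{remarks} compares the results with the classical Gaussian bounds.

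\section{General Setting and Notation}
\label{setting}

Logarithms are natural unless bits are mentioned. The differential entropy of an integrable random vector takes values in $[-\infty,\infty)$, and is $-\infty$ when there is no density. We write $Y^i=(Y_1,\ldots,Y_i)$ and $Y_i^n=(Y_i,\ldots,Y_n)$.

A \textit{cost function} is a convex, lower semicontinuous function $G:\R\rightarrow[0,\infty]$ that is finite on some nondegenerate interval and satisfies $G(x)\rightarrow\infty$ as $|x|\rightarrow\infty$. An amplitude constraint is imposed by setting $G=\infty$ outside the allowed interval. The \textit{maximum average cost} is a number $\beta>\inf G$. Note that a bound on $\E G(X)$ gives a bound on $\E|X|$, and that $G<\beta$ on some nondegenerate compact interval.

The channel is
$$
Y_i=X_i+N_i,\qquad X_i=F_i(M,Y^{i-1}),\qquad 1\leq i\leq n.
$$
Here the noise $N^n$ is an arbitrary random vector in $\R^n$, the message $M$ takes values in a standard Borel space and is independent of $N^n$, and the maps $F_i$ are measurable. We set
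$$
C_{FB,n}(\beta)\doteq\frac1n\sup\Big\{I(M;Y^n):\ \frac1n\sum_{i=1}^n\E G(X_i)\leq\beta\Big\},
$$
and define $C_n(\beta)$ in the same way with each $X_i$ a function of $M$ alone. For a noise process, $C_{FB}(\beta)$ and $C(\beta)$ are the upper limits of these quantities as $n\rightarrow\infty$. All our lower bounds on $C_{FB}$ hold for the lower limit as well. They also remain valid if the cost constraint is imposed at each time separately, as in \cite{Pi}, and so do our upper bounds. When $G(x)=x^2$ we write $P$ or $Q$ for $\beta$.

For fixed $M$, the map $N^n\mapsto Y^n$ adds to each coordinate a function of the preceding ones. By Fubini's theorem such a \textit{triangular} map preserves Lebesgue measure. Hence, when the entropies are finite,
\begin{equation}\label{mi}
I(M;Y^n)=h(Y^n)-h(N^n).
\end{equation}

We use four standard facts.

(F1) Mutual information is lower semicontinuous under weak convergence of the joint law.

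(F2) Differential entropy is upper semicontinuous under weak convergence of laws with bounded first absolute moments. To see this, write $-h$ as the relative entropy with respect to a Cauchy law plus the expectation of the logarithm of the Cauchy density.

(F3) Let $\xi$ be a random vector with finite second moments and $\mathbf Z$ an independent standard Gaussian vector. Let $L_t=B_t\xi+\Sigma_t\mathbf Z$, where the matrices $B_t$ and $\Sigma_t$ are continuously differentiable in $t$, and $\Sigma_t$ is diagonal and positive definite. Then $h(L_t)$ is continuously differentiable, with
$$
\frac{d}{dt}h(L_t)=\E\Big\langle\Sigma_t^{-1}\E[\mathbf Z|L_t],\frac{dL_t}{dt}\Big\rangle.
$$
This is the gradient formula of \cite[Thm.~1]{PV} written in terms of the score. It contains de Bruijn's identity.

(F4) If $X,N,Z$ are integrable random vectors, $Z$ is independent of $(X,N)$ and $h(Z)>-\infty$, then
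\begin{equation}\label{ruzsa}
h(X+N)\leq h(Z+N)+h(X-Z)-h(Z).
\end{equation}
Indeed, $h(X+N)+h(Z)\leq h(X+N,Z+N)\leq h(Z+N)+h(X-Z)$.

\section{Reduction to a Single Channel Use}
\label{reduction}

We compare a feedback scheme with an i.i.d.\ reference input sent through the same noise. Fix the law of a real random variable $Z$ with $\E|Z|<\infty$ and $h(Z)>-\infty$.

Call $(V,X,N)$ a \textit{scalar triple} if $V$ takes values in a standard Borel space, $X$ is a real function of $V$ with $\E G(X)<\infty$, and $N$ is a bounded real random variable with $h(N|V)>-\infty$. One may think of $V$ as what the transmitter knows. Suppose that there are constants $\mu\geq1$, $\lambda\geq0$ and $\kappa\in\R$ such that
\begin{equation}\label{scalar}
h(X+N)-h(Z+N)\leq(\mu-1)\big[h(Z+N|V)-h(N|V)\big]+\kappa+\lambda\E G(X)
\end{equation}
for every scalar triple, with $Z$ independent of $(V,N)$.

Consider a feedback scheme with $\E G(X_i)<\infty$ for all $i$. Let $Z^n$ be i.i.d.\ copies of $Z$, independent of $(M,N^n)$, and set $W_i\doteq Z_i+N_i$. We may assume that $I(Z^n;W^n)<\infty$, as the bound we are after is otherwise trivial.

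Suppose first that $N^n$ is bounded. Then $h(W^n)$ is finite. Since the mutual information is finite, the law of $N^n+z$ is absolutely continuous with respect to that of $W^n$ for almost every value $z$ of $Z^n$. Hence $N^n$ has a density and finite entropy, and $I(Z^n;W^n)=h(W^n)-h(N^n)$.

Set
$$
L_i\doteq(Y^i,W_{i+1}^n),\qquad U_i\doteq(Y^{i-1},W_{i+1}^n),\qquad V_i\doteq(M,U_i),
$$
so that $L_0=W^n$ and $L_n=Y^n$. For fixed $(M,Z^n)$ the map $N^n\mapsto L_i$ is triangular, and therefore
$$
h(N^n)\leq h(L_i|M)\leq h(L_i)<\infty.
$$
It follows that all the entropies below are finite. The vectors $L_i$ and $L_{i-1}$ consist of $U_i$ together with $Y_i$ and $W_i$, respectively. Telescoping $h(L_i)$ gives
\begin{equation}\label{tel1}
h(Y^n)-h(W^n)=\sum_{i=1}^n\big[h(Y_i|U_i)-h(W_i|U_i)\big].
\end{equation}
We telescope $h(L_i|M)$ in the same way. Here $h(L_0|M)=h(W^n)$ and $h(L_n|M)=h(N^n)$. By causality $X_i$ is a function of $V_i$, so $h(Y_i|V_i)=h(N_i|V_i)$. Thus
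\begin{equation}\label{tel2}
h(W^n)-h(N^n)=\sum_{i=1}^n\big[h(W_i|V_i)-h(N_i|V_i)\big].
\end{equation}
Now $Z_i$ is independent of $(V_i,N_i)$, and $(V_i,X_i,N_i)$ is a scalar triple conditionally on almost every value of $U_i$. Apply (\ref{scalar}) conditionally on $U_i$, average, and sum over $i$. By (\ref{mi}), (\ref{tel1}) and (\ref{tel2}),
\begin{equation}\label{block}
I(M;Y^n)\leq\mu I(Z^n;Z^n+N^n)+n\kappa+\lambda\sum_{i=1}^n\E G(X_i).
\end{equation}

For unbounded noise, condition on the event $E_k\doteq\{\max_i|N_i|\leq k\}$ and keep the same encoder. The variables $M$, $Z^n$ and $N^n$ remain independent, and
$$
\P(E_k)\,I(Z^n;W^n|E_k)\leq I(Z^n;W^n|\mathbf 1_{E_k})\leq I(Z^n;W^n)+H(\mathbf 1_{E_k}).
$$
As $k\rightarrow\infty$ the conditional costs converge to the unconditional ones, and the conditional law of $(M,Y^n)$ converges in total variation. By (F1), inequality (\ref{block}) passes to the limit. We have obtained the following.

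\begin{lemma}\label{lem1}
If (\ref{scalar}) holds for every scalar triple, then (\ref{block}) holds for every $n$, every noise vector $N^n$ and every feedback scheme of finite cost.
\end{lemma}

\section{Power Constraints: The Upper Bound}
\label{upper}

Let $G(x)=x^2$. After rescaling the channel we may take $Q=1$ and $P=\theta$. Let $Z$ be standard Gaussian. We shall prove (\ref{scalar}) for a one-parameter family of constants, each of which gives a line touching the graph of $\Phi_\theta$.

Fix $b>0$ and set
$$
a\doteq b+\frac1\theta,\qquad \mu\doteq\frac{\theta a(a+1)}{a+b+1},\qquad d\doteq b+\theta b(b+1).
$$
Since $a(a+1)-b(b+1)=(a+b+1)/\theta$, we have $\mu-1=\theta b(b+1)/(a+b+1)>0$. For $t\in[0,1]$ define
$$
p(t)\doteq\frac{\mu}{a+t}+\frac{\mu-1}{b+1-t}=\frac{d+1-t}{(a+t)(b+1-t)},\qquad
\gamma(t)\doteq\frac1{p(t)}-\frac1\theta.
$$
The function $p$ is positive and strictly convex, and $p(0)=p(1)=\theta$. Hence $\gamma>0$ on $(0,1)$ and $\gamma(0)=\gamma(1)=0$. The functions
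$$
u(t)\doteq\frac{\sqrt{\mu-1}}{(b+1-t)p(t)},\qquad w(t)\doteq\frac{\sqrt\mu}{(a+t)p(t)}
$$
satisfy
\begin{equation}\label{uw}
\sqrt{\mu-1}\,u+\sqrt\mu\,w=1,\qquad w^2-u^2=-\frac{p'}{p^2}=\gamma'.
\end{equation}
Moreover, since $d=b+(\mu-1)(a+b+1)$,
$$
u^2p=\frac{(\mu-1)(a+t)}{(b+1-t)(d+1-t)}=\frac1{b+1-t}-\frac{\mu}{d+1-t},
$$
and so
\begin{equation}\label{integral}
\int_0^1u^2p\,dt=\ln\Big(1+\frac1b\Big)-\mu\ln\Big(1+\frac1d\Big).
\end{equation}

Let $(V,X,N)$ be a scalar triple, and let $Z,Z'$ be independent standard Gaussian variables, independent of $(V,N)$. We move from $Z+N$ to $X+N$ while conditioning on a noisy observation of $X$, which is first switched on and then switched off. For $0<t<1$ set
$$
R_t\doteq N+tX+\sqrt{1-t}\,Z,\qquad O_t\doteq\sqrt{\gamma(t)}\,X+Z',\qquad f(t)\doteq h(R_t|O_t).
$$

We look at the end points first. Since $f(t)\leq h(R_t)$, fact (F2) gives
$$
\limsup_{t\rightarrow0}f(t)\leq h(Z+N).
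$$
At the other end, $I(R_t;O_t)\leq I(X;O_t)\leq\frac12\ln(1+\gamma\E X^2)$. Applying (\ref{ruzsa}) to the variables $(1-t)X$, $N+tX$ and $\sqrt{1-t}\,Z$, we then get
$$
f(t)\geq h(X+N)-\tfrac12\ln\big(1+(1-t)\E X^2\big)-\tfrac12\ln\big(1+\gamma(t)\E X^2\big).
$$
Hence
$$
\liminf_{t\rightarrow1}f(t)\geq h(X+N).
$$
It is therefore enough to bound the integral of $f'$ from above.

Fix $t$, write $q\doteq1-t$, and let $\mathcal G$ be the sigma-algebra generated by $(R_t,O_t)$. Set
$$
\rho\doteq\frac{\E[Z|\mathcal G]}{\sqrt q},\qquad \tilde X\doteq X-\E[X|O_t],\qquad \chi\doteq\E[\tilde X|\mathcal G].
$$
We apply (F3) to both terms of $f(t)=h(R_t,O_t)-h(O_t)$. Since $\E[Z'|\mathcal G]-\E[Z'|O_t]=-\sqrt\gamma\,\chi$, the result is
$$
f'(t)=\E\Big[\rho\Big(X-\frac{Z}{2\sqrt q}\Big)\Big]-\frac{\gamma'}2\E[\chi X].
$$
Because $Z$ is independent of $O_t$, we have $\E[\rho X]=\E[\rho\chi]$. Also $\E[\rho Z]=\sqrt q\,\E\rho^2$ and $\E[\chi X]=\E\chi^2$. By (\ref{uw}) the derivative is thus a difference of squares,
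\begin{equation}\label{squares}
2f'(t)=\E\big[2\chi\rho-\rho^2-\gamma'\chi^2\big]
=\E\big(u\chi+\sqrt{\mu-1}\,\rho\big)^2-\E\big(w\chi-\sqrt\mu\,\rho\big)^2.
\end{equation}

We drop the last term, and bound the other one by using that $X$ is a function of $V$. Set
$$
\rho_V\doteq\frac{\E[Z|V,N+\sqrt q\,Z]}{\sqrt q}=\frac{\E[Z|V,R_t,Z']}{\sqrt q},\qquad j(q)\doteq\E\rho_V^2.
$$
The sigma-algebra generated by $(V,R_t,Z')$ contains $\mathcal G$, so $\rho=\E[\rho_V|\mathcal G]$. The variable $\tilde X$ is a function of $(V,Z')$, so
$$
\E[\rho_V\tilde X]=\frac{\E[Z\tilde X]}{\sqrt q}=0.
$$
Conditional expectation does not increase second moments, and (\ref{squares}) yields
\begin{equation}\label{deriv}
2f'(t)\leq\E\big(u\tilde X+\sqrt{\mu-1}\,\rho_V\big)^2=u^2\E\tilde X^2+(\mu-1)j(1-t).
\end{equation}

Comparing $\E[X|O_t]$ with the linear estimate $p\sqrt\gamma\,O_t$, and using $1-p\gamma=p/\theta$, we find
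$$
\E\tilde X^2\leq(1-p\gamma)^2\E X^2+p^2\gamma=p+\frac{p^2}{\theta^2}\big(\E X^2-\theta\big).
$$
By (F3), applied conditionally on $V$, the derivative of $h(N+\sqrt q\,Z|V)$ in $q$ is $j(q)/2$. Since $h(N+\sqrt q\,Z|V)\geq h(N|V)$,
$$
\frac12\int_0^1j(q)\,dq\leq h(Z+N|V)-h(N|V).
$$
We now integrate (\ref{deriv}) and use (\ref{integral}). With $\lambda\doteq\frac12\int_0^1(up/\theta)^2dt$, this gives
\begin{multline}\label{key}
h(X+N)-h(Z+N)\leq(\mu-1)\big[h(Z+N|V)-h(N|V)\big]\\
+\frac12\ln\Big(1+\frac1b\Big)-\frac\mu2\ln\Big(1+\frac1d\Big)+\lambda\big(\E X^2-\theta\big),
\end{multline}
which is an inequality of the form (\ref{scalar}).

Let $N^n$ be any noise vector, and put $c\doteq\frac1nI(Z^n;Z^n+N^n)$. By Lemma \ref{lem1}, for every $b>0$,
$$
C_{FB,n}(\theta)\leq\frac12\ln\Big(1+\frac1b\Big)+\mu\Big[c-\frac12\ln\Big(1+\frac1d\Big)\Big].
$$
We have $c>0$, because the law of $N^n+z$ depends on $z$. As $b$ ranges over $(0,\infty)$, so does $d$. If $c<\infty$ we may therefore choose $b$ so that the bracket vanishes. Then $C_{FB,n}(\theta)\leq r$, where $e^{2r}=1+1/b$ and $e^{2c}=1+1/d$. In these variables $r>c$, and the relation $d=b+\theta b(b+1)$ becomes
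\begin{equation}\label{curve}
(1-e^{-2r})(e^{2r}-e^{2c})=\theta(e^{2c}-1).
\end{equation}
Dividing by $2e^c$ gives $\cosh(2r-c)=\cosh c+\theta\sinh c$, that is, $r=\Phi_\theta(c)$. Finally, $\Phi_\theta$ is increasing and $c\leq C_n(Q)$. This establishes the first main result, in which we agree that $\Phi_\theta(\infty)=\infty$.

\begin{theorem}\label{thm1}
Let $G(x)=x^2$ and $P,Q>0$. Let $N^n$ be any random vector in $\R^n$, and let $Z^n$ be i.i.d.\ $\mathcal N(0,Q)$ and independent of $N^n$. Then
$$
C_{FB,n}(P)\leq\Phi_{P/Q}\Big(\frac1nI(Z^n;Z^n+N^n)\Big)\leq\Phi_{P/Q}\big(C_n(Q)\big).
$$
In particular, $C_{FB}(P)\leq\Phi_{P/Q}(C(Q))$ for every noise process.
\end{theorem}

\section{Attainability of the Bound}
\label{attain}

Fix $P,Q,c>0$, put $\theta=P/Q$, and let $r$ satisfy $c<r<\Phi_\theta(c)$. We construct a noise with $C(Q)\leq c$ whose feedback capacity at power $P$ exceeds any given number smaller than $r$. Set
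$$
K\doteq e^{2c},\qquad y\doteq e^{-r},\qquad\alpha\doteq Ky,\qquad\sigma^2\doteq y^{-2}-1,
$$
so that $\alpha y<1$, and set
$$
Q_0\doteq(K-1)(1-\alpha y),\qquad P_0\doteq\sigma^2(1-\alpha y)^2.
$$
Then
$$
\frac{P_0}{Q_0}=\frac{\cosh(2r-c)-\cosh c}{\sinh c}<\theta.
$$
After rescaling the channel we may assume that $Q=Q_0$, and then $P>P_0$. Choose $\varepsilon\in(0,1)$ with $P_0+\varepsilon\sigma^2<P$.

Let $\{\xi_i\}$ be i.i.d.\ standard Gaussian. Let $\{S_i\}$ be an independent i.i.d.\ sequence that takes the value $0$ with probability $\varepsilon$, and each of the values $\pm1$ with probability $(1-\varepsilon)/2$. For $\Lambda>0$ consider the noise
\begin{equation}\label{noise}
N_i\doteq\xi_i+\alpha S_i\xi_{i-1}+\Lambda S_{i+1}.
\end{equation}
It is stationary, $1$-dependent and uncorrelated. The random signs prevent a transmitter without feedback from exploiting the moving average. For large $\Lambda$, the last term announces each sign one step ahead to a transmitter with feedback. The occasional zeros allow that transmitter to recover the $\xi_i$ even when $\alpha>1$.

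\subsection{Without Feedback}

Let $X^n$ be independent of the sequences $S$ and $\xi$, with $\sum_i\E X_i^2\leq nQ_0$. Then
$$
I(X^n;Y^n)\leq I(X^n;Y^n|S)=h(Y^n|S)-h(N^n|S),
$$
and $h(N^n|S)\geq h(N^n|S,\xi_0)=\frac n2\ln2\pi e$. Define $T_0\doteq0$ and
$$
T_i\doteq Y_i-\Lambda S_{i+1}-yS_iT_{i-1},\qquad\Delta_i\doteq T_i-\xi_i.
$$
For fixed $S$ the map $Y^n\mapsto T^n$ is triangular, so $h(Y^n|S)=h(T^n|S)$. We have $\Delta_1=X_1+\alpha S_1\xi_0$ and, for $i\geq2$,
$$
\Delta_i=X_i+S_i\big((\alpha-y)\xi_{i-1}-y\Delta_{i-1}\big).
$$
Thus $\Delta_i$ is a function of $X^i$, $S^i$ and $\xi_0,\ldots,\xi_{i-1}$. As the $S_i$ and $\xi_i$ are centered, all cross terms vanish in expectation. So $\E T_i^2=1+\E\Delta_i^2$ and, for $i\geq2$,
$$
\E\Delta_i^2\leq\E X_i^2+(\alpha-y)^2+y^2\E\Delta_{i-1}^2.
$$
Summing over $i$, and noting that $Q_0+(\alpha-y)^2=(K-1)(1-y^2)$, we obtain
$$
\frac1n\sum_{i=1}^n\E T_i^2\leq K+\frac{\alpha^2}{n(1-y^2)}.
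$$
The Gaussian maximum entropy bound now gives $C(Q_0)\leq\frac12\ln K=c$, for every $\Lambda$.

\subsection{With Feedback}

We describe a scheme for a window of $L$ channel uses. Assume for the moment that both ends learn $S_{i+1}$ just after time $i$. Let $\tau$ be the first $i\in\{2,\ldots,L\}$ with $S_i=0$, and let $\tau=L+1$ if there is none. Then $\E\tau\leq1+1/\varepsilon$. Since $S_\tau=0$, feedback and (\ref{noise}) give the transmitter the values $\xi_\tau,\ldots,\xi_{i-1}$ before each time $i>\tau$.

Let $S_i'\doteq S_i$ if $S_i\neq0$, and $S'_i\doteq1$ otherwise. Take $M\sim\mathcal N(0,\sigma^2)$ and send $X_i=0$ for $i<\tau$. Starting from $M_\tau\doteq M$, set for $i\geq\tau$
$$
X_i\doteq(1-\alpha y|S_i|)M_i,\qquad J_i\doteq M_i+\xi_i,\qquad
M_{i+1}\doteq-\frac{S'_{i+1}}{y}\big(M_i-(1-y^2)J_i\big).
$$
Condition on $S$. If $M_i\sim\mathcal N(0,\sigma^2)$, then $M_i-(1-y^2)J_i$ is independent of $J_i$ and has variance $y^2\sigma^2$. By induction, each $M_i$ is $\mathcal N(0,\sigma^2)$ and independent of the earlier $J$'s, and the $J_i$ are i.i.d.\ $\mathcal N(0,y^{-2})$. It follows that
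$$
\E X_i^2\leq\sigma^2\,\E(1-\alpha y|S_i|)^2\leq P_0+\varepsilon\sigma^2<P.
$$
The recursion gives $\xi_{i-1}=y^2J_{i-1}+yS_i'M_i$ for $i>\tau$. Therefore
$$
Y_\tau-\Lambda S_{\tau+1}=J_\tau,\qquad Y_i-\Lambda S_{i+1}=J_i+\alpha y^2S_iJ_{i-1}\quad(i>\tau),
$$
and the receiver recovers $J_\tau^L$. For fixed $(M,S)$ the map $\xi_\tau^L\mapsto J_\tau^L$ is triangular. The receiver thus obtains information at least
$$
I(M;J_\tau^L|S)=\E[L-\tau+1]\ln\frac1y\geq\Big(L-\frac1\varepsilon\Big)r.
$$

We now remove the assumption that $S$ is revealed. The transmitter replaces $S_{i+1}$ by the point $\hat S_{i+1}$ of $\{-1,0,1\}$ nearest to $N_i/\Lambda$, and the receiver uses the point nearest to $Y_i/\Lambda$. The inputs of the ideal scheme do not depend on $\Lambda$. Hence, for each outcome of $(M,\xi,S)$ and all large enough $\Lambda$, every estimate in the window is correct. The inputs, and the outputs with the estimated multiples of $\Lambda$ removed, then coincide with those of the ideal scheme. Furthermore,
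$$
|N_i-\Lambda\hat S_{i+1}|\leq|\xi_i|+\alpha|\xi_{i-1}|
$$
always holds. So the inputs are bounded by a multiple of $|M|+\sum_{i=0}^L|\xi_i|$ that does not depend on $\Lambda$. By dominated convergence, $\E X_i^2<P$ for all $i\leq L$ once $\Lambda$ is large. By (F1),
$$
\liminf_{\Lambda\rightarrow\infty}I(M;Y^L)\geq\Big(L-\frac1\varepsilon\Big)r.
$$

Repeat the scheme in consecutive windows with independent messages, each window using only its own feedback. By independence of the messages and stationarity of the noise, $k$ windows carry information at least $kI(M;Y^L)$. Taking first $L$ and then $\Lambda$ large gives the noise we wanted. Together with Theorem \ref{thm1}, this proves the following.

\begin{theorem}\label{thm2}
Let $G(x)=x^2$. For all $P,Q,c>0$,
$$
\sup\big\{C_{FB}(P):\ C(Q)\leq c\big\}=\Phi_{P/Q}(c),
$$
where the supremum is over all noise processes. It is unchanged if the noise is required to be stationary, $1$-dependent, uncorrelated and of finite variance. In particular, for $P=Q$ it equals
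$$
c+\tfrac12\ln\Big(1+\sqrt{1-e^{-2c}}\Big).
$$
\end{theorem}

\begin{remark}
Theorem \ref{thm2} also holds for operational capacities under an expected power constraint, within the class of stationary ergodic noises of finite variance and finite entropy rate. Fano's inequality bounds the operational capacities by $C_{FB}$ and $C$. For such noises, the information rate of the white Gaussian input in Theorem \ref{thm1} is achievable, by Barron's ergodic theorem for densities \cite{Ba} and Feinstein's lemma. For the noise (\ref{noise}), the odd-numbered windows form a memoryless channel from $M$ to $Y^L$, and so do the even-numbered ones. Ordinary random coding then achieves the rate $I(M;Y^L)/L$.
\end{remark}

\section{General Cost and Amplitude Constraints}
\label{general}

We return to an arbitrary cost function $G$ and $\beta>\inf G$. This section is more technical, and we state its result before giving the proof.

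Let $\N$ be the class of integrable real random variables with finite differential entropy. For $N\in\N$, consider the two scalar problems of \cite{Pi},
\begin{align*}
H^\dag(N)&\doteq\sup\{h(X+N):\ \E G(X)\leq\beta,\ X\text{ jointly distributed with }N\},\\
H^\ddag(N)&\doteq\sup\{h(X+N):\ \E G(X)\leq\beta,\ X\text{ independent of }N\}.
\end{align*}
Both values are finite. Set
$$
\Gamma(G,\beta)\doteq\sup_{N\in\N}\big[H^\dag(N)-H^\ddag(N)\big].
$$

\begin{theorem}\label{thm3}
Let $G$ be a cost function as in Section \ref{setting}, let $\beta>\inf G$, and write $\Gamma=\Gamma(G,\beta)$. Then $\Gamma<\infty$, and the following hold.

(i) There is a law for $Z$, with $\E G(Z)\leq\beta$ and depending only on $(G,\beta)$, such that for every $n$ and every noise vector $N^n$,
$$
C_{FB,n}(\beta)\leq\frac1nI(Z^n;Z^n+N^n)+\Gamma\leq C_n(\beta)+\Gamma,
$$
where $Z^n$ is i.i.d.\ with that law and independent of $N^n$.

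(ii) For every $N\in\N$ and $\eta>0$ there is a stationary ergodic Markov noise, with the law of $N$ as its marginal, for which $C(\beta)<\infty$ and
$$
C_{FB}(\beta)-C(\beta)\geq H^\dag(N)-H^\ddag(N)-\eta.
$$

Consequently, the supremum of $C_{FB}(\beta)-C(\beta)$ over all noise processes with $C(\beta)<\infty$ equals $\Gamma$.
\end{theorem}

\begin{IEEEproof}
Let $D$ be uniform on a nondegenerate compact interval on which $G<\beta$, and independent of all other variables. By (\ref{ruzsa}), $\Gamma$ is at most the supremum of $h(X-D)-h(D)$ over $\E G(X)\leq\beta$. This is finite because $\E|X|$ is bounded.

\textit{Part (i).} Let $\mathcal Z$ be the set of laws $\nu$ with $\int G\,d\nu\leq\beta$. It is convex and weakly compact. Let $\mathcal A$ be the set of laws of pairs $(X,N)$ with $N\in\N$, $\E G(X)<\infty$ and $h(X+N)>-\infty$. Let $\mathcal P$ be the convex set of finitely supported probability measures $\pi$ on $\mathcal A$, with atoms $(X_j,N_j)$ of weights $\pi_j$, such that $\sum_j\pi_j\E G(X_j)\leq\beta$. For $\pi\in\mathcal P$, and $Z\sim\nu\in\mathcal Z$ independent of the pairs, put
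$$
\Theta(\pi,\nu)\doteq\sum_j\pi_j\big[h(X_j+N_j)-h(Z+N_j)\big].
$$

We claim that $\inf_\nu\Theta(\pi,\nu)\leq\Gamma$ for every $\pi\in\mathcal P$. Let $J\sim\pi$ be an independent integer-valued index, and consider the scalar noise $N'\doteq N_J+\Lambda J$, which belongs to $\N$. As $\Lambda\rightarrow\infty$, the index can be read from $X_J+N'$ with vanishing probability of error. Hence
$$
H^\dag(N')\geq h(X_J+N')=\sum_j\pi_jh(X_j+N_j)+H(J)-o(1).
$$
On the other hand, for every $\Lambda$ and every independent $Z$ with law in $\mathcal Z$,
$$
h(Z+N')\leq\sum_j\pi_jh(Z+N_j)+H(J).
$$
Subtracting the supremum of the second expression from the first proves the claim.

The function $\Theta$ is finite and affine in $\pi$. It is convex in $\nu$ by concavity of entropy, and lower semicontinuous in $\nu$ by (F2). By Fan's minimax theorem \cite{Fa},
$$
\min_{\nu\in\mathcal Z}\sup_{\pi\in\mathcal P}\Theta(\pi,\nu)=\sup_{\pi\in\mathcal P}\min_{\nu\in\mathcal Z}\Theta(\pi,\nu)\leq\Gamma.
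$$
Let $Z$ have a minimizing law. Taking $X=D$ and $N$ uniform on $[0,\delta]$ gives $h(Z+N)\geq h(D)-\Gamma$. Letting $\delta\rightarrow0$ and using (F2), we see that $h(Z)>-\infty$.

Now consider the points
$$
\big(\E G(X)-\beta,\ h(X+N)-h(Z+N)-\Gamma\big)\in\R^2,
$$
as the law of $(X,N)$ ranges over $\mathcal A$. Their convex hull does not meet the open quadrant where the first coordinate is negative and the second is positive. It does contain a point with negative first coordinate, obtained from $X=D$. A separating line is therefore not vertical, and there is $\lambda\geq0$ such that
$$
h(X+N)-h(Z+N)\leq\Gamma+\lambda\big(\E G(X)-\beta\big)
$$
throughout $\mathcal A$. Every scalar triple gives a pair in $\mathcal A$. So (\ref{scalar}) holds with $\mu=1$ and $\kappa=\Gamma-\lambda\beta$, and Lemma \ref{lem1} proves (i).

\textit{Part (ii).} We first put a nearly optimal dependent input into a convenient form. Choose $X$ with $\E G(X)\leq\beta$ such that $Y\doteq X+N$ satisfies $h(Y)>H^\dag(N)-\eta/2$.

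Among all couplings of two integrable real laws, the monotone one minimizes the expectation of any convex function of the difference \cite[Ch.~2]{Sa}. This extends to our $G$, which is an increasing limit of Lipschitz convex functions. We may thus assume that $N=\psi(Y)$ with $\psi$ nondecreasing. For $\varepsilon\in(0,1)$ let
$$
\bar Y\doteq(1-\varepsilon)X+N=(1-\varepsilon)Y+\varepsilon\psi(Y).
$$
This is an increasing function of $Y$ whose inverse is Lipschitz with constant $1/(1-\varepsilon)$. By change of variables, $h(\bar Y)\geq h(Y)+\ln(1-\varepsilon)$.

Let $A$ be a quantization of $X$ with finitely many values, each of positive probability. Put $x(A)\doteq\E[X|A]$ and
$$
X'\doteq(1-\varepsilon)x(A)+\varepsilon D.
$$
By convexity, $\E G(X')\leq\beta$. With $\bar Y_A\doteq(1-\varepsilon)x(A)+N$ we have
$$
h(X'+N)=h(\varepsilon D)+I(\bar Y_A;\bar Y_A+\varepsilon D).
$$
As the quantization is refined, $\bar Y_A\rightarrow\bar Y$ in $L^1$. By (F1), the lower limit of $h(X'+N)$ is then at least $h(\bar Y+\varepsilon D)\geq h(\bar Y)$. We can therefore fix $\varepsilon$ and $A$ with
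\begin{equation}\label{Xprime}
h(X'+N)>H^\dag(N)-\eta/2.
\end{equation}

We next build a noise in which the fine digits of each sample determine the next value of $A$. Let $F$ be the distribution function of $N$, so that $F(N)$ is uniform. Let $\phi$ be a step function on $[0,1)$ that carries the uniform law to the law of $A$. For an integer $m\geq1$, start from $(A_1,N_1)$ distributed as $(A,N)$. Set
$$
A_{i+1}\doteq\phi\big(mF(N_i)\bmod1\big),
$$
and draw $N_{i+1}$, using fresh randomness, from the conditional law of $N$ given $A=A_{i+1}$. Every pair $(A_i,N_i)$ is then distributed as $(A,N)$. The process $\{N_i\}$ is a stationary Markov chain, and
$$
h(N^n)=h(N)+(n-1)h(N|A),
$$
which is finite.

By the Riemann--Lebesgue lemma, if $U$ has a density then $mU\bmod1$ converges in law to the uniform distribution as $m\rightarrow\infty$. Since $F(N)$ has a density given $A$, all the transition probabilities of the finite chain $\{A_i\}$ are positive for large $m$. The noise is then ergodic.

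Without feedback, concavity of entropy gives $h(Y^n)\leq\sum_ih(X_i+N_i)\leq nH^\ddag(N)$. Hence
\begin{equation}\label{nofb}
C(\beta)\leq H^\ddag(N)-h(N|A).
\end{equation}

With feedback, let $M=(D_1,\ldots,D_n)$ consist of i.i.d.\ copies of $D$. Send $X_1=D_1$ and, for $i\geq2$,
$$
X_i=(1-\varepsilon)x(A_i)+\varepsilon D_i.
$$
This is allowed because $A_i$ is a function of $N_{i-1}$. For $i\geq3$, the variables $Y^{i-1}$, $(A_{i-1},Y_{i-1})$, $A_i$, $Y_i$ form a Markov chain in that order. Therefore
$$
h(Y_i|Y^{i-1})\geq h(X'+N)-\delta_m,\qquad\delta_m\doteq I\big(\phi(mF(N)\bmod1);\,A,X'+N\big).
$$
Because of the term $\varepsilon D$, the pair $(N,X'+N)$ has a joint density given $A$. So $F(N)$ has a density given almost every value of $(A,X'+N)$. The conditional law of $\phi(mF(N)\bmod1)$ thus converges almost surely to the law of $A$. The alphabet is finite, and bounded convergence gives $\delta_m\rightarrow0$.

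Take $m$ so large that $\delta_m<\eta/2$. By (\ref{mi}) and (\ref{Xprime}),
$$
C_{FB}(\beta)\geq H^\dag(N)-h(N|A)-\eta.
$$
Together with (\ref{nofb}), this proves (ii).
\end{IEEEproof}

\section{Examples}
\label{examples}

\subsection{Noise with Finite Fisher Information}

Let $G(x)=x^2$. Suppose that $N^n$ has finite second moments and that the trace of its Fisher information matrix is at most $n\mathcal J$. Fisher information decreases under convolution, so de Bruijn's identity gives $I(Z^n;Z^n+N^n)\leq nQ\mathcal J/2$. Letting $Q\rightarrow0$ in Theorem \ref{thm1}, we obtain
\begin{equation}\label{fisher}
C_{FB,n}(P)\leq\tfrac12\arcosh\Big(1+\frac{P\mathcal J}2\Big)=\arsinh\frac{\sqrt{P\mathcal J}}2.
\end{equation}

This bound can hold with equality in the limit, even for Gaussian noise. Let $N_i=\xi_i+\alpha\xi_{i-1}$, with the $\xi_i$ i.i.d.\ standard Gaussian and $0<\alpha<1$. One may take for $\mathcal J$ the mean of the reciprocal spectral density, which is $1/(1-\alpha^2)$. By \cite{K1}, $C_{FB}(P)=-\ln x_0$, where $x_0\in(0,1)$ solves
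$$
Px^2=(1-x^2)(1-\alpha x)^2.
$$
At $P=(1-\alpha^2)^3/\alpha^2$ the root is $x_0=\alpha$, and the right side of (\ref{fisher}) also equals $-\ln\alpha$.

\subsection{Nonnegative Inputs with a Mean Constraint}

For the quadratic cost, Theorems \ref{thm2} and \ref{thm3} show that $\Gamma$ is half a bit. We now show that other costs can give more. Let $G(x)=x$ for $x\geq0$ and $G(x)=\infty$ for $x<0$, the constraint used in the exponential and uniform examples of \cite{Pi}. By scaling, $\Gamma$ does not depend on $\beta>0$, and we take $\beta=1$.

\subsubsection{Lower Bound}

Let $T$ be exponential with mean $2$. Let $(X,N_0)$ equal $(T,0)$ or $(0,-T)$ according to an independent fair coin. Then $\E X=1$, and $X+N_0$ has a Laplace law with entropy $\ln4e$.

To bound the entropy produced by independent inputs, set
$$
g(y)\doteq-\frac{|y|}2+2e^{-y}\mathbf 1\{y\geq0\}.
$$
For $x\geq0$ we have $\E|x-T|=x-2+4e^{-x/2}$ and $\E[e^{-(x-T)}\mathbf 1\{T\leq x\}]=e^{-x/2}-e^{-x}$. Hence
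$$
\E g(x+N_0)=\frac12\Big(-\frac x2+2e^{-x}\Big)+\frac12\Big(1-\frac x2-2e^{-x}\Big)=\frac{1-x}2.
$$
Moreover,
$$
\int_\R e^{g(y)}dy=2+\sum_{k\geq0}\frac{2^k}{k!\,(k+\frac12)}<6.73.
$$
By Gibbs' inequality, every $Z\geq0$ independent of $N_0$ satisfies
$$
h(Z+N_0)\leq\ln6.73+\frac{\E Z-1}2.
$$
Let $N$ be the sum of $N_0$ and an independent variable uniform on $[0,\delta]$. Then $N\in\N$, $H^\dag(N)\geq\ln4e$ and $H^\ddag(N)\leq\ln6.73+\delta/4$. Letting $\delta\rightarrow0$ gives
$$
\Gamma\geq\ln\frac{4e}{6.73}>0.479.
$$

\subsubsection{Upper Bound}

Let $N\in\N$, and let $Z$ be an independent exponential variable of mean $1$. The density $q$ of $Z+N$ is at most $1$. Put $q_\varepsilon(y)\doteq(1-\varepsilon)q(y)+\frac\varepsilon2e^{-|y|}$. For $t>0$ set $B\doteq e^{t-1}/t$ and $\lambda\doteq t/(e^t-1)$, so that $Be-1/\lambda=1/t$. Define
$$
u(s)\doteq\E\ln q_\varepsilon(s+Z),\qquad v(y)\doteq\sup_{s\leq y}\big[u(s)-\lambda(y-s)\big].
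$$
Both functions are nonpositive and locally Lipschitz, and $u-u'=\ln q_\varepsilon$ almost everywhere. Since $e^{u(s)}\leq\E q_\varepsilon(s+Z)$, both $e^u$ and $e^v$ vanish at $\pm\infty$. We claim that, almost everywhere,
$$
e^v-Be^{u-u'}\leq\Big(Be^{u+1}-\frac{e^v}\lambda\Big)'.
$$
Where $v>u$ we have $v'=-\lambda$, and the claim reduces to $e^{-u'}\geq-eu'$. Almost everywhere on the set where $v=u$ we have $v'=u'$, and it reduces to $e^{t-1-u'}\geq t-u'$. Both are cases of $e^x\geq1+x$.

Integrating the claim gives $\int e^v\leq B$. If $X\geq0$ and $\E X\leq1$, with any dependence on $N$, then $v(X+N)\geq u(N)-\lambda X$. By Gibbs' inequality,
$$
h(X+N)\leq\ln B-\E u(N)+\lambda\leq h(Z+N)-\ln(1-\varepsilon)+\ln B+\lambda.
$$
Letting $\varepsilon\rightarrow0$ and choosing $t=1.4$ gives $\Gamma<0.522$. Converting to bits and applying Theorem \ref{thm3}, we arrive at the following.

\begin{corollary}\label{cor1}
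For nonnegative inputs with a mean constraint, feedback increases capacity by less than $0.76$ bits under every additive noise of finite capacity. It increases capacity by more than $0.69$ bits under some stationary ergodic Markov noise.
\end{corollary}

We have not determined the exact value of $\Gamma$ in this example.

\section{Some Remarks on the Classical Bounds}
\label{remarks}

We close by comparing Theorem \ref{thm2} with the Gaussian inequalities recalled in Section \ref{intro}. Throughout, $G(x)=x^2$.

With $r=\Phi_\theta(c)$ and $0<c<\infty$, equation (\ref{curve}) can be written as
$$
e^{2(r-c)}=1+\theta\,\frac{1-e^{-2c}}{1-e^{-2r}}.
$$
Since $r>c$, the fraction is less than $1$, and it tends to $1$ as $c\rightarrow\infty$. The additive bound of Chen and Yanagi,
$$
C_{FB}(P)\leq C(Q)+\frac12\ln\Big(1+\frac PQ\Big),
$$
is therefore the large-capacity asymptote of the exact curve, and so is the half-bit bound when $P=Q$. For every noise of finite capacity these inequalities are strict.

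At the other end, $\Phi_\theta(c)\sim\sqrt{\theta c/2}$ as $c\rightarrow0$. So no inequality of the form $C_{FB}(P)\leq kC(Q)$ holds for all noises, whatever the constant $k$ and the powers. It is still true that feedback cannot turn a vanishing capacity into one that stays bounded away from zero, and the square root is the exact rate at which $C_{FB}$ must vanish.

Finally, the last section of \cite{Pi} examines when the factor of two holds between the two single-letter upper bounds. For the capacities themselves the answer is as follows. With $K=e^{2c}$ and $c>0$,
$$
\Phi_1(c)\leq2c\iff\cosh3c\geq e^c\iff(K-1)(K^2-K-1)\geq0.
$$
Hence $C_{FB}(P)\leq2C(P)$ holds for every additive noise with
$$
C(P)\geq\frac12\log_2\frac{1+\sqrt5}2\approx0.347\ \text{bits}.
$$
For every positive $c$ below this threshold, Theorem \ref{thm2} provides a stationary noise with $C(P)\leq c$ and $C_{FB}(P)>2c$.

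\begin{thebibliography}{99}

\bibitem{Sh} C. E. Shannon, ``The zero error capacity of a noisy channel,'' \emph{IRE Trans. Inf. Theory}, vol. 2, no. 3, 1956.

\bibitem{Al} F. Alajaji, ``Feedback does not increase the capacity of discrete channels with additive noise,'' \emph{IEEE Trans. Inf. Theory}, vol. 41, no. 2, 1995.

\bibitem{Eb} P. M. Ebert, ``The capacity of the Gaussian channel with feedback,'' \emph{Bell Syst. Tech. J.}, vol. 49, 1970.

\bibitem{CP} T. M. Cover and S. Pombra, ``Gaussian feedback capacity,'' \emph{IEEE Trans. Inf. Theory}, vol. 35, no. 1, 1989.

\bibitem{CY} H. W. Chen and K. Yanagi, ``Refinements of the half-bit and factor-of-two bounds for capacity in Gaussian channel with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol. 45, no. 1, 1999.

\bibitem{Ih2} S. Ihara, \emph{Information Theory for Continuous Systems}. World Scientific, 1993.

\bibitem{K1} Y.-H. Kim, ``Feedback capacity of the first-order moving average Gaussian channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 7, 2006.

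\bibitem{K2} Y.-H. Kim, ``Feedback capacity of stationary Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 1, 2010.

\bibitem{FS} D. Fay and O. Sabag, ``Feedback capacity of stationary Gaussian channels: An optimal Schalkwijk--Kailath scheme,'' arXiv:2609.12069, 2026.

\bibitem{SXH} J. Su, Y. Xu, and G. Han, ``Variational characterization of Gaussian feedback capacity: Approximation and attainment,'' arXiv:2609.15977, 2026.

\bibitem{Ih1} S. Ihara, ``On the capacity of channels with additive non-Gaussian noise,'' \emph{Inf. Control}, vol. 37, 1978.

\bibitem{Pi} F. J. Piera, ``On the maximum entropy of a sum with constraints and channel capacity applications,'' arXiv:1602.01140, 2016.

\bibitem{ZE} R. Zamir and U. Erez, ``A Gaussian input is not too bad,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, no. 6, 2004.

\bibitem{GKM} L. Gavalakis, I. Kontoyiannis, and M. Madiman, ``The entropic doubling constant and robustness of Gaussian codebooks for additive-noise channels,'' arXiv:2403.07209, 2024.

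\bibitem{KM} I. Kontoyiannis and M. Madiman, ``Sumset and inverse sumset inequalities for differential entropy and mutual information,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 8, 2014.

\bibitem{GV} A. J. Goldsmith and P. P. Varaiya, ``Capacity of fading channels with channel side information,'' \emph{IEEE Trans. Inf. Theory}, vol. 43, no. 6, 1997.

\bibitem{CK} I. Csisz\'ar and J. K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol. 24, no. 3, 1978.

\bibitem{GN} Y. Geng and C. Nair, ``The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 4, 2014.

\bibitem{WC} J. Wang and J. Chen, ``A monotone path proof of an extremal result for long Markov chains,'' \emph{Entropy}, vol. 21, 2019.

\bibitem{SK} J. P. M. Schalkwijk and T. Kailath, ``A coding scheme for additive noise channels with feedback, I,'' \emph{IEEE Trans. Inf. Theory}, vol. 12, no. 2, 1966.

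\bibitem{LWY} A. Lapidoth, L. Wang, and Y. Yan, ``Message-cognizant assistance and feedback for the Gaussian channel,'' arXiv:2310.15768, 2023.

\bibitem{PV} D. P. Palomar and S. Verd\'u, ``Gradient of mutual information in linear vector Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 1, 2006.

\bibitem{Ba} A. R. Barron, ``The strong ergodic theorem for densities: Generalized Shannon--McMillan--Breiman theorem,'' \emph{Ann. Probab.}, vol. 13, no. 4, 1985.

\bibitem{Fa} K. Fan, ``Minimax theorems,'' \emph{Proc. Nat. Acad. Sci. USA}, vol. 39, 1953.

\bibitem{Sa} F. Santambrogio, \emph{Optimal Transport for Applied Mathematicians}. Birkh\"auser, 2015.

\end{thebibliography}

\end{document}
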